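\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thmagain}{Theorem~\ref{thm:main}}
\newtheorem*{coragain}{Corollary~\ref{cor:sep}}
\newtheorem*{primeagain}{Theorem~\ref{thm:prime}}

\title{A Short Proof of the Depth Lower Bound for\\ Integral ReLU Networks via Counting Lattice Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Haase, Hertrich, and Loho that a ReLU network with integer weights needs $\lceil\log_2 n\rceil$ hidden layers to compute the maximum of $n$ numbers, whatever its width. We count the integer slopes of the affine functions lying below a convex function, and we track the parity of this count through the network. A single inclusion--exclusion identity handles each layer, and the contradiction at the end is that $\binom{2n}{n}$ is even. No volumes, faces, or subdivisions are needed. Read modulo a prime, the same argument gives the known lower bound for rational weights.
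\end{abstract}

\section{Introduction}

Which functions can a neural network of given depth compute exactly, if its width is unrestricted? For networks of rectified linear units (ReLUs), the standard test case is
\[
F_n(x)=\max\{0,x_1,\dots,x_n\}.
\]
A binary tree of pairwise maxima computes $F_n$ with $\lceil\log_2(n+1)\rceil$ hidden layers, and this depth then suffices for every continuous piecewise linear function on $\R^n$ \citep{abmm}. \citet{hbds} conjectured that fewer layers never suffice for $F_n$.

The answer depends on the weights that are allowed. \citet{hhl} proved the conjecture for integer weights. For rational weights it is false \citep{bakaev}, and two hidden layers are in fact always enough \citep{brunck,zimmermann}. The logarithmic lower bound is therefore an arithmetic phenomenon. The purpose of this paper is to derive it from as little geometry as possible.

\subsection{Our Results}

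Let $\ReLU^\Z_n(k)$ consist of the functions $\R^n\to\R$ computed by ReLU networks with $k$ hidden layers, integer weights, arbitrary real biases, and arbitrary width. Our contribution is a new proof of the following theorem.

\begin{theorem}[\citealp{hhl}]\label{thm:main}
If $k\geq0$ and $n=2^k$, then $F_n\notin\ReLU^\Z_n(k)$.
\end{theorem}

The proof occupies Sections~\ref{sec:prelim}--\ref{sec:final} and relies on no result from the literature. Its only analytic ingredients are the definition of convexity and the intermediate value theorem. As in the original paper, a strict depth hierarchy follows.

\begin{corollary}[\citealp{hhl}]\label{cor:sep}
If $1\leq k\leq\lceil\log_2(n+1)\rceil$, then $\ReLU^\Z_n(k-1)\subsetneq\ReLU^\Z_n(k)$.
\end{corollary}

\subsection{Outline of the Proof}

For a convex piecewise linear function $g$, let $N(g)$ be the number of integer vectors that occur as the gradient of an affine function below $g$. Call $g$ \emph{neutral} if adding it to a convex piecewise linear function never changes the parity of $N$. There are three steps.

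First, sums of neutral functions are neutral, directly by the definition. This takes care of the linear part of each layer.

Second, if $g$ and $h$ are neutral, then so is $2\max\{g,h\}$. This follows from inclusion--exclusion for two sets (Proposition~\ref{prop:identity}). Each hidden layer thus costs one factor of two: if $f$ is computed with $k$ hidden layers, then $2^kf$ is a difference of neutral functions.

Third, a convex difference of neutral functions has an odd count, whereas $N(nF_n)=\binom{2n}{n}$ is even. For $n=2^k$ this proves the theorem.

\subsection{Beyond Integer Weights}

The modulus two can be replaced by any prime. This requires only a few more lines, which are given in Appendix~\ref{app} and are not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:prime}
Let $p$ be a prime, let $\lambda$ be a positive integer, and let $p^\nu$ be the largest power of $p$ dividing $\lambda$. If $\lambda F_n\in\ReLU^\Z_n(k)$, then $n<p^{k+\nu}$.
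\end{theorem}

After clearing denominators, the case $\nu=0$ is the bound of \citet{ahm}: a network for $F_n$ whose weights are fractions with denominators prime to $p$ has at least $\lceil\log_p(n+1)\rceil$ hidden layers. The case $p=2$ also shows that multiplying the target by two saves at most one layer, a possibility raised by \citet[Section~1.3]{hhl}. For two hidden layers, the admissible multipliers $\lambda$ are studied by \citet{cheng}.

\subsection{Further Related Work}

We know of three earlier proofs of Theorem~\ref{thm:main}. \citet{hhl} translate networks into lattice polytopes and show that all faces of dimension at least $2^k$ have even normalized volume. They use generic liftings to subdivide Minkowski sums into products and convex hulls into joins, divisibility lemmas for both kinds of cells, and Lucas' theorem. \citet{ahm} treat Minkowski sums more directly, through the integrality of mixed volumes, but keep the induction over faces and the lemma on joins. \citet{myrisiotis}, whose aim is a proof in bounded arithmetic, works with tropical intersection products. This requires showing that they are balanced, commutative, integral, and invariant under refinement. All three proofs compute a volume or an intersection number, and much of their work goes into constructing and evaluating it. Our invariant is the size of a finite set, and none of these tools is needed.

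Several ideas below are borrowed. The use of a parity obstruction is due to \citet{hhl}, and the passage to other primes to \citet{ahm}. Writing each neuron as a difference of convex functions follows \citet{zhang}. Lemma~\ref{lem:ie} is the classical valuation property of support functions \citep{sallee,schneider}, read in the converse direction and stated for convex functions. \citet{bakaev} and \citet{brunck} use that property to prove \emph{upper} bounds on depth. Counting lattice points after adding an arbitrary Minkowski summand is familiar from the polytope algebra \citep{mcmullen} and from discrete mixed volumes \citep{js}. Finally, Proposition~\ref{prop:identity} is a counting analogue of the relation $y(y-f)=0$ for $y=\max\{0,f\}$, whose intersection-theoretic form is the ``locality of rectification'' of \citet{myrisiotis}. To our knowledge, the new step is to apply this count to the network scaled by $2^k$, with neutrality as the induction hypothesis.

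\section{Preliminaries}\label{sec:prelim}

\subsection{ReLU Networks}

Let $\sigma(t)=\max\{0,t\}$, applied to vectors entry by entry. A network with $k$ hidden layers computes $T_{k+1}\circ\sigma\circ T_k\circ\dots\circ\sigma\circ T_1$, where the $T_j$ are affine maps. The entries of their matrices are the \emph{weights}, and those of their constant terms are the \emph{biases}.

Thus $\ReLU^\Z_n(0)$ consists of the functions $a^\top x+b$ with $a\in\Z^n$ and $b\in\R$, which we call \emph{integral affine}. For $k\geq1$, looking at the last hidden layer shows that every $f\in\ReLU^\Z_n(k)$ is a finite sum
\begin{equation}\label{eq:layer}
f=b+\sum_i w_i\,\sigma(f_i),\qquad b\in\R,\quad w_i\in\Z,\quad f_i\in\ReLU^\Z_n(k-1).
\end{equation}

\subsection{Convex Functions and Lattice Points}

Let $\C$ be the set of functions $\R^n\to\R$ that are maxima of finitely many affine functions. These functions are convex and continuous, and $\C$ is closed under sums and pairwise maxima. For $g\in\C$, put
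\[
L(g)=\{a\in\Z^n \mid g(x)-a^\top x\text{ is bounded below on }\R^n\},\qquad N(g)=|L(g)|.
\]
The set $L(g)$ is finite: for $a\in L(g)$, moving to infinity in both directions along the $i$-th coordinate axis shows that $a_i$ lies between the smallest and the largest coefficient of $x_i$ in the pieces of $g$.

\begin{lemma}\label{lem:simplex}
For every integer $t\geq0$, we have $N(tF_n)=\binom{t+n}{n}$. In particular, $N(0)=1$.
\end{lemma}

\begin{proof}
Let $a\in L(tF_n)$. Taking $x=-se_i$ and $x=s(1,\dots,1)$ with $s\to\infty$ gives $a_i\geq0$ for all $i$ and $\sum_i a_i\leq t$. Conversely, these inequalities imply $a^\top x\leq(\sum_i a_i)F_n(x)\leq tF_n(x)$ for all $x$. They have $\binom{t+n}{n}$ integer solutions.
\end{proof}

\section{Counting Lattice Points for Sums and Maxima}

The following identity carries all the geometry of the proof.

\begin{proposition}\label{prop:identity}
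Let $g,h,r\in\C$ and $m=\max\{g,h\}$. Then
\begin{equation}\label{eq:identity}
N(2m+r)+N(g+h+r)=N(g+m+r)+N(h+m+r).
\end{equation}
\end{proposition}

We obtain it as a special case of inclusion--exclusion.

\begin{lemma}\label{lem:ie}
If $u$, $v$, and $\min\{u,v\}$ belong to $\C$, then
\[
N(\max\{u,v\})+N(\min\{u,v\})=N(u)+N(v).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ie}]
By definition, $L(\min\{u,v\})=L(u)\cap L(v)$ and $L(\max\{u,v\})\supseteq L(u)\cup L(v)$. It suffices to show that this inclusion is an equality.

Let $a\in L(\max\{u,v\})$, and choose an affine function $\ell\leq\max\{u,v\}$ with gradient $a$. If $a\notin L(u)\cup L(v)$, there are points $x$ and $y$ with
\[
u(x)<\ell(x)\leq v(x)\qquad\text{and}\qquad v(y)<\ell(y)\leq u(y).
\]
By continuity, $u(z)=v(z)$ at some point $z$ of the segment from $x$ to $y$. The convex function $\min\{u,v\}-\ell$ is negative at $x$ and at $y$, hence at $z$. So $u(z)=v(z)<\ell(z)$, contradicting the choice of $\ell$.
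\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Apply Lemma~\ref{lem:ie} to $u=g+m+r$ and $v=h+m+r$. Their maximum is $2m+r$. Their minimum is $\min\{g,h\}+\max\{g,h\}+r=g+h+r$, which belongs to $\C$.
\end{proof}

Although we do not need it, there is a simple picture behind \eqref{eq:identity}. The number $N(g)$ counts the lattice points in the Newton polytope of $g$, the convex hull of its gradients. If $P$ and $Q$ are the Newton polytopes of $g$ and $h$, and $K=\conv(P\cup Q)$, then $2K$ is covered by $P+K$ and $Q+K$, and these two pieces overlap exactly in $P+Q$.

\section{Using Parity to Prove the Depth Lower Bound}\label{sec:final}

A function $g\in\C$ is \emph{neutral} if
\[
N(g+r)\equiv N(r)\pmod 2\qquad\text{for all }r\in\C.
\]
Let $\D$ be the set of all differences of two neutral functions. We show that $\D$ contains $2^kf$ for every $f\in\ReLU^\Z_n(k)$, but does not contain $nF_n$.

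\subsection{Closure Properties of Neutral Functions}

\begin{proposition}\label{prop:closed}
Integral affine functions are neutral. If $g$ and $h$ are neutral, then so are $g+h$ and $2\max\{g,h\}$.
\end{proposition}

\begin{proof}
Adding $a^\top x+b$ with $a\in\Z^n$ to $r$ translates $L(r)$ by $a$, which proves the first claim. Now let $g$ and $h$ be neutral and $r\in\C$. Modulo two,
\[
N(g+h+r)\equiv N(h+r)\equiv N(r),
\]
so $g+h$ is neutral. With $m=\max\{g,h\}$, both terms on the right of \eqref{eq:identity} are congruent to $N(m+r)$. Hence
\[
N(2m+r)+N(r)\equiv2N(m+r)\equiv0,
\]
so $2m$ is neutral.
\end{proof}

\begin{proposition}\label{prop:network}
If $f\in\ReLU^\Z_n(k)$, then $2^kf\in\D$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:closed}, $\D$ is an additive group containing all integral affine functions, and in particular all real constants. This settles $k=0$. The group is also closed under applying $2\sigma$, because
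\[
2\sigma(g-h)=2\max\{g,h\}-2h.
\]
For $k\geq1$, equation \eqref{eq:layer} gives $2^kf=2^kb+\sum_i w_i\cdot2\sigma(2^{k-1}f_i)$, which lies in $\D$ by induction.
\end{proof}

\subsection{An Even Count}

\begin{thmagain}
If $k\geq0$ and $n=2^k$, then $F_n\notin\ReLU^\Z_n(k)$.
\end{thmagain}

\begin{proof}
Otherwise, Proposition~\ref{prop:network} gives $nF_n=g-h$ with $g$ and $h$ neutral. By Lemma~\ref{lem:simplex},
\[
\binom{2n}{n}=N(nF_n)\equiv N(h+nF_n)=N(g)\equiv N(0)=1\pmod2.
\]
But $\binom{2n}{n}=2\binom{2n-1}{n}$ is even.
\end{proof}

\begin{coragain}
If $1\leq k\leq\lceil\log_2(n+1)\rceil$, then $\ReLU^\Z_n(k-1)\subsetneq\ReLU^\Z_n(k)$.
\end{coragain}

\begin{proof}
The inclusion follows from $f=\sigma(f)-\sigma(-f)$. Put $d=2^{k-1}$, so that $d\leq n$, and regard $F_d$ as a function on $\R^n$. It is not in $\ReLU^\Z_n(k-1)$, since setting the last $n-d$ inputs to zero would contradict Theorem~\ref{thm:main}. It is a maximum of $d+1\leq2^k$ terms, so a binary tree of gates $\max\{s,t\}=\sigma(s-t)+\sigma(t)-\sigma(-t)$ computes it with $k$ hidden layers.
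\end{proof}

\appendix
\section{Proof for Arbitrary Primes}\label{app}

\begin{primeagain}
Let $p$ be a prime, let $\lambda$ be a positive integer, and let $p^\nu$ be the largest power of $p$ dividing $\lambda$. If $\lambda F_n\in\ReLU^\Z_n(k)$, then $n<p^{k+\nu}$.
\end{primeagain}

\begin{proof}
All congruences are modulo $p$. Call $g\in\C$ \emph{$p$-neutral} if $N(g+r)\equiv N(r)$ for all $r\in\C$. As before, integral affine functions and sums of $p$-neutral functions are $p$-neutral.

Let $g$ and $h$ be $p$-neutral, $m=\max\{g,h\}$, and $r\in\C$. Put $c_t=N(tm+r)$ for integers $t\geq0$. Applying \eqref{eq:identity} with $tm+r$ in place of $r$ gives $c_{t+2}+c_t\equiv2c_{t+1}$. So the $c_t$ form an arithmetic progression modulo $p$, and $c_p\equiv c_0$. Hence $p\max\{g,h\}$ is $p$-neutral. The induction of Proposition~\ref{prop:network}, with $p$ in place of $2$, now shows that $p^kf$ is a difference of $p$-neutral functions for every $f\in\ReLU^\Z_n(k)$.

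Suppose that $n\geq p^{k+\nu}$. After setting surplus inputs to zero, we may assume $n=p^{k+\nu}$. Then $p^k\lambda=\mu n$ for an integer $\mu$ not divisible by $p$, and $\mu nF_n=g-h$ with $g$ and $h$ $p$-neutral. Therefore
\[
\binom{(\mu+1)n}{n}=N(\mu nF_n)\equiv N(h+\mu nF_n)=N(g)\equiv1.
\]
Since $n$ is a power of $p$, we have $(1+X)^{(\mu+1)n}\equiv(1+X^n)^{\mu+1}$. Comparing coefficients of $X^n$ shows that the binomial coefficient above is congruent to $\mu+1$. Thus $p$ divides $\mu$, a contradiction.
\end{proof}

To recover the bound of \citet{ahm}, take a network for $F_n$ with $k$ hidden layers whose weights have a common denominator $M\geq1$ prime to $p$. Multiply all weights by $M$ and the biases of $T_j$ by $M^j$. The resulting network has integer weights and computes $M^{k+1}F_n$, so $n<p^k$.

\end{document}
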